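# Optimal Path-Space Convergence of Sequential Monte Carlo Methods with Biased Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of Crisan and Doucet for sequential Monte Carlo (SMC) methods concerns whole trajectories and allows the selection step to be biased. We determine how much this bias can improve the dependence of the error on time. We consider strongly mixing models with atomless transitions and informative observations, $N$ particles proposed from the prior, and selection rules satisfying the Crisan–Doucet discrepancy condition with constant 3. Suppose that the total bias of the offspring numbers is at most $b\le\sqrt N$ per step and that there is no MCMC step. Then the smallest achievable mean square error at time $t$, for the worst bounded function of the path, is of order $\min\{t/N,1/(1+b)\}$.

In this class the mean square error is therefore never $O(1/N)$ uniformly in time, and its best uniform order is $N^{-1/2}$. The rule attaining the order $1/(1+b)$ for all $t$ uses the model and future observations. A second rule sees only the importance weights as they arrive, and attains the same order for $t\le\exp(b^{1/100})$. For signals without memory, the lower bound extends to arbitrary MCMC steps.

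**Keywords:** Biased resampling, Lower bounds, Path degeneracy, Sequential Monte Carlo, Smoothing.

## 1 Introduction

SMC methods approximate the posterior law $\pi_t$ of a hidden trajectory by the empirical measure $\pi_t^N$ of $N$ simulated paths. For a broad class of such methods, Crisan & Doucet (2000) give a bound of the form

$$\mathcal E_t:=\sup_{\|f\|\le1}E\big[(\pi_t^N(f)-\pi_t(f))^2\big]\le c_t/N,\tag{1}$$

where $f$ ranges over measurable functions of the whole path. Their selection step need not be unbiased: it only has to have a mean square discrepancy of order $N$. They close by asking when $c_t$ can be taken independent of $t$.

For functions of the current state, uniform bounds hold under mixing assumptions (Del Moral & Guionnet, 2001). On path space, multinomial selection gives $c_t=O(t)$ (Del Moral, 2004). The growth is due to the coalescence of ancestral lines, which has been analysed for standard unbiased schemes (Jacob, Murray & Rubenthaler, 2015; Koskela et al., 2020). MCMC steps of fixed cost are generally understood not to remove it (Kantas et al., 2015).

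The usual remedies change the algorithm. They freeze the past (Olsson et al., 2008), relink paths backwards (Douc et al., 2011; Dau & Chopin, 2023), or divide the particles into islands (Vergé et al., 2015). Ahmadi et al. (2026) report that a modified, biased selection preserves lineages in practice. Golowich et al. (2026) bound from below the number of particles needed to produce one good path without look-ahead. To our knowledge, the best error achievable on path space for a given amount of selection bias has not been determined.

Let $b$ be the total bias of the offspring numbers at one step. The discrepancy condition allows $b$ of order $\sqrt N$ and no more. For strongly mixing models and the prior as proposal, we prove the following.

- If the transitions are atomless and the observations informative, every rule satisfying the discrepancy condition with a fixed constant has an error of order at least $\min\{t/N,1/(1+b)\}$. This holds even if the rule knows the model and the future observations.
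- For every $b\le\sqrt N$, a rule with this knowledge has error $O(1/(1+b))$ for all $t$. Selection alone can therefore be consistent on path space uniformly in time.
- A rule that sees only the weights has the same error, with no logarithmic loss, for $t\le\exp(b^{1/100})$.
- For signals without memory, an MCMC step that rewrites $L$ stored entries per step enters the lower bound only as an additional bias $L/t$.

Several ingredients are borrowed. Variable-size branching comes from Crisan, Del Moral & Lyons (1999). Rejection sampling with a particle estimate of a normalizing constant appears in Deligiannidis, Doucet & Rubenthaler (2020) and Golowich et al. (2026). The link between variance and ancestral families is used by Chan & Lai (2013). Keeping many diffusions alive with a limited total drift is the subject of Aldous's "up the river" problem (Tang & Tsai, 2018), whose results we do not use.

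Section 2 gives the model, and Section 3 the algorithm and the two rules. Section 4 states the bounds, and Section 5 applies them to the question of Crisan and Doucet. The proofs are in the Appendix.

## 2 Problem Statement

The signal is a Markov chain on $\mathbb R^{n_x}$ with transition kernels $k_t$, started at a known point $x_0$. The observation record is fixed, and $g_t(x_t)$ is the likelihood at time $t\ge1$. For a function $f$ of $x_{0:t}$, put

$$Q_tf(x_{0:t-1})=\int k_t(x_{t-1},dx_t)g_t(x_t)f(x_{0:t}).$$

Then $\pi_0=\delta_{x_0}$ and $\pi_t=\pi_{t-1}Q_t/\lambda_t$, where $\lambda_t=\pi_{t-1}(Q_t1)$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Assumption 1 (mixing).** There are $\epsilon\in(0,1/2]$ and probability measures $\nu_t$ such that $\epsilon\nu_t\le k_t(x,\cdot)\le\epsilon^{-1}\nu_t$ and $\epsilon\le g_t\le1$ for all $t,x$.

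**Assumption 2 (non-degeneracy).** Each $\nu_t$ is atomless, and $\mathrm{Var}_{\nu_t}(g_t)\ge\sigma^2>0$ for all $t$.

Assumption 1 is in force throughout. Assumption 2 is used only for lower bounds. Positive constants $c,C$ may change from line to line. They depend only on $\epsilon$ and, in lower bounds, on $\sigma$.

Set $\bar g_t=g_t/\lambda_t$, $\kappa=\epsilon^{-2}$, $\rho=1-\epsilon^2$, and

$$\bar Q_{s,t}=\frac{Q_{s+1}\cdots Q_t}{\lambda_{s+1}\cdots\lambda_t},\qquad h_{s,t}=\bar Q_{s,t}1.$$

Under $\pi_t$, the path $x_{0:s}$ has law $h_{s,t}\pi_s$, and the whole path has conditional law $\bar Q_{s,t}/h_{s,t}$ given $x_{0:s}$. For a function $\varphi$ of $x_t$ and $s\le t\le t'$, we have the standard estimates

$$\kappa^{-1}\le h_{s,t}\le\kappa,\qquad \operatorname{osc}(\bar Q_{s,t}\varphi/h_{s,t})\le\rho^{t-s}\operatorname{osc}\varphi,\tag{2}$$

$$\|\bar Q_{s,t}(h_{t,t'}-1)\|=\|h_{s,t'}-h_{s,t}\|\le\kappa^2\rho^{t-s}.\tag{3}$$

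Indeed, $\pi_s(h_{s,t})=1$ and any two values of $h_{s,t}$ have ratio at most $\kappa$. Each transition of the conditional chain dominates $\epsilon^2$ times a probability measure, which gives the contraction. Taking $\varphi=h_{t,t'}$ gives (3).

## 3 A Sequential Monte Carlo Method

### 3.1 Algorithm

All $N$ particles start at $x_0$. At time $t\ge1$ we proceed as follows.

**Step 1: Importance sampling.** Extend the paths independently using $k_t$, obtaining $\tilde x^{(i)}_{0:t}$. Compute normalized weights $w^{(i)}\propto g_t(\tilde x_t^{(i)})$. Let $\mathcal F_t$ be the $\sigma$-field of everything generated so far.

**Step 2: Selection.** Replace path $i$ by $N^{(i)}\ge0$ copies, where $\sum_iN^{(i)}=N$. A *selection rule* specifies the law of these numbers given $\mathcal F_t$.

**Step 3: MCMC (optional).** Change some of the stored entries $x^{(i)}_u$, $1\le u\le t$, by any mechanism. Let $L$ bound the expected number of entries changed at one step.

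The empirical measure of the resulting paths is $\pi_t^N$. We impose two conditions on Step 2. For all $\mathcal F_t$-measurable $q^{(i)}\in[-1,1]$,

$$E\Big[\Big(\sum_i(N^{(i)}-Nw^{(i)})q^{(i)}\Big)^2\,\Big|\,\mathcal F_t\Big]\le C_0N,\tag{4}$$

and

$$\sum_i\big|E[N^{(i)}\mid\mathcal F_t]-Nw^{(i)}\big|\le b.\tag{5}$$

Condition (4) is Assumption 2-A of Crisan and Doucet. We read it conditionally on $\mathcal F_t$, since it is applied to values $q^{(i)}$ that depend on the particles. Choosing the $q^{(i)}$ to be signs shows that (4) implies (5) with $b=\sqrt{C_0N}$.

### 3.2 Two selection rules

Both rules divide the particles into a small *auxiliary system*, which evolves on its own, and a *main population*. At time $t$ the auxiliary system first draws its own $S_t$ offspring and supplies a probability measure $\zeta_t$ on its paths. The other $B_t=N-S_t$ particles are drawn independently from

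$$\mu_t=(1-\theta_t)\tilde\eta_t+\theta_t\zeta_t,\tag{6}$$

where $\tilde\eta_t$ is the $g_t$-weighted empirical measure of the main population after Step 1. These draws form the new main population, whose empirical measure is $\eta_t$.

The auxiliary system maintains $M$ separate lines, with $M$ of order $b$. Immigration from these lines, at rate $M/N$, renews the main population before its genealogy collapses. When $b$ is below a large constant $b_0(\epsilon)$, both rules are simply multinomial selection.

**Rule A (using the model).** By (3), $h_{t,\infty}=\lim_{t'\to\infty}h_{t,t'}$ exists. Put $p_0=\epsilon^5$ and

$$G_t(x,x')=\bar g_t(x')h_{t,\infty}(x')/h_{t-1,\infty}(x)\in[p_0,1/p_0].$$

Choose an integer $r_0$ so large that $\alpha=1-p_0^{1/r_0}\le p_0(1-p_0)$.

Each line consists of $r_0+1$ copies of one path. After Step 1, examine the first $r_0$ copies in turn, accepting each with probability $\alpha(G_t-p_0)/(1-p_0)$. Choose the first accepted copy, or the last copy if none is accepted, and give it $r_0+1$ offspring.

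Let $\zeta_t$ be the empirical measure of the $M$ chosen paths with weights proportional to $1/h_{t,\infty}$. Take $\theta_t=M/N$ and $M=\lfloor\gamma b\rfloor$, where $\gamma(\epsilon)>0$ is small.

**Rule B (using only the weights).** With a small $\gamma(\epsilon)\in(0,1]$, set

$$n=\lfloor b^{1/10}\rfloor,\quad m=\lfloor\gamma b/n\rfloor,\quad M=mn,\quad K=8\kappa^2,\quad J=\lfloor\tfrac18\log_2n\rfloor.$$

- *Pilot.* A separate multinomial filter with $n^5$ particles belongs to the auxiliary system. Its average value of $g_t$ after Step 1 is denoted by $\hat\lambda_t$.

- *Runs.* A run on $[s,s']$, with $s<s'\le s+n$, starts from $n$ copies of a path, with $d_s=n$ and level $j_s=0$. At time $r$, set $d_r=d_{r-1}+16^{j_{r-1}}$. After Step 1, particle $i$ receives $\lfloor z_i+U_i\rfloor$ offspring, where the $U_i$ are independent uniform variables on $[0,1]$ and
$$z_i=(d_r/d_{r-1})\,g_r(\tilde x_r^{(i)})/\hat\lambda_r.$$
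The *mass* $W_r$ is the number of offspring divided by $d_r$, with $W_s=1$. The level $j_r$ is the number of $j\in\{1,\dots,J+1\}$ such that
$$\max_{s\le v\le r}|\log W_v|\ge\log K-2^{-j}.$$
The run *breaks*, and stops, if its level reaches $J+1$. Otherwise it returns $W_{s'}$ and one uniformly chosen offspring at time $s'$, and keeps no particles of its own. A broken run returns mass 1 and an arbitrary extension of its initial path, taken among its particles if it breaks at $s'$. The returned mass always lies in $[1/K,K]$.

- *Lines.* There are $m$ lines for each phase $\phi\in\{1,\dots,n\}$. Such a line uses the times $s_0=0$ and $s_j=\phi+(j-1)n$ for $j\ge1$, and starts from $\xi_0=x_0$. For each stage $j\ge0$, draw uniform variables $U_{j,1},\dots,U_{j,n-1}$ in advance, set $U_{j,n}=0$, and let $\Gamma_j=\min\{l:U_{j,l}\le K^{-4}\}$.

  Stage $j$ consists of $\Gamma_j$ independent trials. In trial $l$, a run on $[s_j,s_{j+1}]$ from $\xi_j$ returns $(W,\xi')$, and a run on $[s_{j+1},s_{j+2}]$ from $\xi'$ returns $(W',\xi'')$. The first trial with $U_{j,l}\le WW'/K^2$ is accepted. It exists because $WW'/K^2\ge K^{-4}$. Its $\xi'$ becomes $\xi_{j+1}$, and its $\xi''$ is *released* at time $s_{j+2}$.

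  Since $\xi_{j+1}$ is only known at time $s_{j+2}$, the first runs of stage $j+1$ are launched from every candidate $\xi'$. Those from rejected candidates are later discarded. A line thus has $\Gamma_j(1+\Gamma_{j+1})\le n(n+1)$ runs on $[s_{j+1},s_{j+2}]$.

- *Immigration.* For $t\le n$ put $\theta_t=0$. For $t>n$ put $\theta_t=M/N$, and let $\zeta_t$ be the empirical measure of the $m$ paths released at time $t$.

- *Safeguard.* Let $\mathcal A$ index the auxiliary particles, and let $\mathcal C\subset\mathcal A$ index those in runs that are not scheduled to end at $t$. Let $\ell_t$ be the number of runs to be launched at $t$. Compute
$$\beta_t=2\Big(M+n^5+n\ell_t+\sum_{i\in\mathcal C}|z_i-Nw^{(i)}|+\sum_{i\in\mathcal A\setminus\mathcal C}Nw^{(i)}\Big).$$
If $\beta_t>b$, or if a run broke before $t$, use multinomial selection for all $N$ particles from time $t$ onwards.

Rule B depends only on $N,b,\epsilon$, the normalized weights seen so far, and its own random choices. Restarting $n$ particles once every $n$ steps costs a bounded amount of bias per step. Over $n$ steps, however, the mass of an ordinary branching system fluctuates too much for rejection sampling. The levels confine the mass by adding particles as it approaches $K^{\pm1}$, at bounded expected cost.

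## 4 Convergence Study

### 4.1 Lower bounds for mean square errors

In this subsection Assumptions 1 and 2 hold, and (4) and (5) hold up to a fixed time $t\ge1$. We also suppose one of the following:

- Step 3 is omitted, and $L=0$; or
- the signal has no memory, that is, $k_s(x,\cdot)=\nu_s$ for all $s,x$.

Put $t_0=\lceil t/2\rceil$, $h_s=h_{s,t}$ and $v_s=\mathrm{Var}_{\nu_s}(\bar g_sh_s)$. For each $1\le u\le t_0$, fix a finite Borel partition of $\mathbb R^{n_x}$. For a cell $I$ of this partition and the particles at the end of time $s\ge t_0$, let

$$p^u_{s,I}=\frac{\sum_ih_s(x_s^{(i)})1\{x_u^{(i)}\in I\}}{\sum_ih_s(x_s^{(i)})}.$$

For $a\in(0,1]$, define

$$F(p)=\sum_I\frac{p_I^2}{p_I+a},\qquad \Psi_s=\frac{1+a}{t_0}\sum_{u=1}^{t_0}E\,F(p^u_s)\in[0,1].$$

The function $F$ is strongly convex on small cells, where sampling noise increases it. Its partial derivatives are bounded, so bias can decrease it only slowly.

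**Lemma 1.** *There are constants $c_1>0$ and $C\ge1$ such that, with $D=C(1+C_0+b+L/t)$,*

$$\Psi_s\ge\Psi_{s-1}+\frac{c_1v_s}{aN}(1-\Psi_{s-1})^3-\frac DN,\qquad t_0<s\le t.$$

**Lemma 2.** *There is a constant $c_2>0$ such that $v_{s-1}+v_s\ge c_2$ for $2\le s\le t$.*

These lemmas yield the lower bound.

**Theorem 1.** *Under the hypotheses of this subsection, every selection rule satisfies*

$$\mathcal E_t\ge c\min\Big\{\frac tN,\ \frac1{1+C_0+b+L/t}\Big\},\qquad c=c(\epsilon,\sigma)>0.$$

### 4.2 Upper bounds for mean square errors

Here only Assumption 1 is needed, and Step 3 is omitted. The next two lemmas concern any population which, conditionally on the whole sequence $(B_s,\theta_s,\zeta_s)$, evolves by Step 1 and independent draws from (6).

**Lemma 3.** *Suppose $B_s\ge B$ and $\theta_s\le\theta$ for all $s$. For $p\ge2$ and a function $\varphi$ of $x_t$,*

$$\|\eta_t(\varphi)-\pi_t(\varphi)\|_p\le C\|\varphi\|(\theta+\sqrt{p/B}).$$

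*Moreover, the population's average of $g_t$ after Step 1 lies within $C(\theta+\sqrt{p/B})$ of $\lambda_t$ with probability at least $1-e^{-p}$.*

**Lemma 4.** *Suppose $B_s\ge N/2$. Fix $t$ and $\|f\|\le1$, and put $f_s=\bar Q_{s,t}(f-\pi_t(f))$ and $h_s=h_{s,t}$.*

*(i) If all $\theta_s=0$, then $\|\eta_t(f)-\pi_t(f)\|_2\le C\sqrt{t/N}$.*

*(ii) Let $1\le M\le\sqrt N$ and $0\le n\le M$. Let $\theta_s=0$ for $s\le n$, and $\theta_s=\theta=M/N$ for $s>n$. Suppose that, for $n<r\le t$,*

$$\|\zeta_r(h_r)-1\|_4\le C_*M^{-1/4},\qquad\Big\|\sum_{s=n+1}^r\theta(1-\theta)^{r-s}\zeta_s(f_s)\Big\|_2\le C_*M^{-1/2}.\tag{7}$$

*Then $\|\eta_t(f)-\pi_t(f)\|_2\le C(1+C_*^2)M^{-1/2}$.*

Part (i) is the classical bound for multinomial selection. Part (ii) gives the following.

**Theorem 2.** *For $0\le b\le\sqrt N$, Rule A satisfies (4) with $C_0=3$ and (5), and $\mathcal E_t\le C/(1+b)$ for all $t$.*

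To analyse Rule B, let $b_0\le b\le\sqrt N$. By Lemma 3, there is a constant $C_1$ such that $|\hat\lambda_t/\lambda_t-1|\le C_1n^{-2}$ with probability at least $1-e^{-n}$. The *ideal system* is Rule B without the safeguard, with $\hat\lambda_t$ replaced in the runs by the nearest value satisfying this inequality. The *rate* of a run is $A=16^{\min(j,J)}$, where $j$ is its last level.

**Lemma 5.** *In the ideal system, condition on the pilot and on the initial path $x$ of a run on $[s,s']$. Then $EA\le C$, and the run breaks with probability at most $\delta=C\exp(-cn^{1/8})$. For bounded $\varphi$, its output $(W,\xi)$ satisfies*

$$\big|E[W\varphi(\xi)]-\omega\,\bar Q_{s,s'}\varphi(x)\big|\le C\delta\|\varphi\|,$$

*where $\omega\in[1/2,2]$ does not depend on $x$ or $\varphi$.*

**Lemma 6.** *Let $t\le\exp(b^{1/100})$.*

*(i) Given the pilot, the lines of the ideal system are independent, and a path released at time $r\le t$ has law within $1/b$ of $\pi_r$ in total variation.*

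*(ii) Rule B and the ideal system can be coupled to agree up to time $t$ with probability at least $1-1/b$.*

**Theorem 3.** *For $0\le b\le\sqrt N$, Rule B satisfies (4) with $C_0=3$ and (5) at all times, and $\mathcal E_t\le C/(1+b)$ for $t\le\exp(b^{1/100})$.*

Combining Theorems 1–3 with Lemma 4(i), we obtain the optimal order.

**Corollary.** *Under Assumptions 1 and 2, let $t\ge1$ and $0\le b\le\sqrt N$, and omit Step 3. Over all rules satisfying (4) with $C_0=3$ and (5),*

$$c\min\{t/N,\,1/(1+b)\}\le\inf\mathcal E_t\le C\min\{t/N,\,1/(1+b)\}.$$

*For $t\le\exp(b^{1/100})$, the same holds over rules that see only the weights received so far.*

## 5 Application

We return to (1), under Assumptions 1 and 2.

*The constant $c_t$.* Omit Step 3, and let the constant in (4) depend on time but not on $N$. Apply Theorem 1 with $C_0$ the largest of these constants up to time $t$, and with $b=\sqrt{C_0N}$. Letting $N\to\infty$ gives $c_t\ge ct$. Thus no rule in the Crisan–Doucet class improves the order of the constant for multinomial selection.

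*The uniform rate.* Omit Step 3 and fix $C_0\ge3$. Theorems 1 and 2 show that the infimum of $\sup_t\mathcal E_t$ over rules satisfying (4) is of order $N^{-1/2}$. For unbiased rules satisfying (4), by contrast, $\mathcal E_t$ is bounded away from zero once $t\ge N$.

*The cost of MCMC steps.* Let the $X_t$, $t\ge1$, be independent and uniform on $[0,1]$, and let $g_t(x)=(1+x)/2$. Both assumptions hold and the signal has no memory. Suppose Step 3 rewrites at most $\ell\ge1$ entries per particle and per step on average, up to time $t$. Theorem 1 with $L=\ell N$ gives $c_t\ge ct/\ell$. A bounded constant therefore requires rewriting a fixed proportion of all stored entries per step, whatever kernels are used.

## 6 Discussion

Within the class studied here, each unit of bias per step sustains a bounded number of effectively independent trajectories. The discrepancy condition allows order $\sqrt N$ such units, which explains the uniform rate.

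The lower bound concerns the worst bounded test function, which may depend on the rule. It does not exclude better rates for one prescribed function, for other proposals, or for estimators that reweight or relink the paths. Rule B is designed to establish the order of the error: its constants are large and the exponent $1/100$ has not been optimized. We do not know whether a rule that sees only the weights can attain the bound for all $t$.

## A Proofs of Lemmas and Theorems

We repeatedly use the following inequality. If $y$ is non-random and $y,\,y+Z'\ge y_0>0$, then

$$\Big|E\frac Z{y+Z'}\Big|\le\frac{|EZ|}{y_0}+\frac{\|Z\|_2\|Z'\|_2}{y_0^2}.\tag{8}$$

It follows from $Z/(y+Z')=Z/y-ZZ'/(y(y+Z'))$.

**Proof of Lemma 1.** Fix $u$ and write $p=p^u_{s-1}$. Put

$$Y_I=\frac1N\sum_ih_{s-1}(x^{(i)}_{s-1})1\{x^{(i)}_u\in I\},\qquad Y'_I=\frac1N\sum_i(\bar g_sh_s)(\tilde x^{(i)}_s)1\{x^{(i)}_u\in I\}.$$

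Let $Y,Y'\in[c,C]$ be their sums over $I$. Then $p_I=Y_I/Y$. Set $p'_I=Y'_I/Y'$, and note that $p'_I\le Cp_I$. The partial derivatives of $F$ lie in $[0,1]$, and direct calculation gives

$$F(p')-F(p)-\nabla F(p)\cdot(p'-p)=\sum_I\frac{a^2(p'_I-p_I)^2}{(p_I+a)^2(p'_I+a)}.\tag{9}$$

*Step 1.* Condition on the past. The variables $Y'_I-Y_I$ are independent and centred, and their variances sum to at most $C/N$. Since $k_s(x,\cdot)\ge\epsilon\nu_s$, we have $\mathrm{Var}(Y'_I)\ge cv_sp_I/N$. Also,

$$p'_I-p_I=\frac{(Y'_I-Y_I)-p_I(Y'-Y)}{Y'}.$$

Hence $E(p'_I-p_I)^2\ge cv_sp_I(1-p_I)^2/N$, and (8) gives $|E[\nabla F(p)\cdot(p'-p)]|\le C/N$. By Jensen's inequality, the mean of the right side of (9) is at least

$$\frac{cv_s}{aN}\sum_Ip_I\Big(\frac{a(1-p_I)}{p_I+a}\Big)^3\ge\frac{cv_s}{aN}\big(1-(1+a)F(p)\big)^3.$$

*Step 2.* Condition on $\mathcal F_s$, and let $p''$ be the vector of $h_s$-weighted proportions after selection. Put $q=\nabla F(p')$, and let $I(i)$ be the cell of particle $i$. Then $q\cdot(p''-p')=Z/(y+Z')$, where $y=\sum_iw^{(i)}h_s(\tilde x_s^{(i)})$ and

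$$Z=\frac1N\sum_i(N^{(i)}-Nw^{(i)})h_s(\tilde x^{(i)}_s)(q_{I(i)}-q\cdot p'),\qquad Z'=\frac1N\sum_i(N^{(i)}-Nw^{(i)})h_s(\tilde x^{(i)}_s).$$

Both $y$ and $y+Z'$ are at least $1/\kappa$. By (5), $|EZ|\le\kappa b/N$. By (4), $EZ^2$ and $EZ'^2$ are at most $\kappa^2C_0/N$. Convexity and (8) give $EF(p'')\ge F(p')-C(b+C_0)/N$.

*Step 3.* If this step is present, then $h_s\equiv1$. Changing one entry affects $F(p^u_s)$ for at most one $u$, and by at most $1/N$. So $\Psi_s$ decreases by at most $4L/(tN)$.

Average over $u$, take expectations, and apply Jensen's inequality to $(1-x)^3$ on $[0,1]$. ∎

**Proof of Lemma 2.** We have $h_{s-1}=k_s(\bar g_sh_s)$, so $|h_{s-1}-\nu_s(\bar g_sh_s)|\le\epsilon^{-1}\sqrt{v_s}$. Since $\pi_{s-1}(h_{s-1})=1$, it follows that $\|h_{s-1}-1\|\le2\epsilon^{-1}\sqrt{v_s}$. Now $\bar g_{s-1}$ is bounded by $\epsilon^{-1}$ and has standard deviation at least $\sigma$ under $\nu_{s-1}$. Therefore $\sqrt{v_{s-1}}\ge\sigma-2\epsilon^{-2}\sqrt{v_s}$. ∎

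**Proof of Theorem 1.** Test against $f=\sum_I\varepsilon_I1\{x_u\in I\}$ and average over independent uniform signs $\varepsilon_I$. As $h_t=1$, this gives

$$\mathcal E_t\ge E\sum_I\big(p^u_{t,I}-\pi_t(x_u\in I)\big)^2\ge E\sum_I(p^u_{t,I})^2-2\max_I\pi_t(x_u\in I).\tag{10}$$

The law of $x_u$ under $\pi_t$ is atomless, so the last term can be made arbitrarily small. The remaining estimates do not depend on the partitions.

At most $N$ cells are occupied, so (10) gives $\mathcal E_t\ge1/N$. This proves the theorem if $t<18$ or $D>N/16$. Otherwise take $a=c_3/D$, where $c_3=\min(1,c_1c_2/32)$.

Let $s_0$ be the last time in $[t_0,t]$ with $\Psi_{s_0}>1/2$, or $s_0=t_0$ if there is none. If $s_0<t$, Lemmas 1 and 2 give

$$\Psi_t\ge\Psi_{s_0}+\frac{4D}N\Big\lfloor\frac{t-s_0-1}2\Big\rfloor-\frac{(t-s_0)D}N\ge\Psi_{s_0}+\frac{(t-s_0-4)D}N.$$

If $\Psi_{s_0}>1/2$, then $\Psi_t\ge1/4$. Otherwise $s_0=t_0$ and $\Psi_t\ge tD/(4N)$.

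Finally, $\sum_Ip_I^2\ge aF(p)$. Averaging (10) over $u$ and refining the partitions gives $\mathcal E_t\ge(c_3/8)\min(1/D,t/N)$. ∎

**Proof of Lemma 3.** This is the usual telescoping argument. Condition on $(B_s,\theta_s,\zeta_s)_s$ and let $\|\varphi\|\le1$. Put $\Lambda_s=\eta_s(\bar Q_{s,t}\varphi)/\eta_s(h_{s,t})$, so that $\Lambda_0=\pi_t(\varphi)$ and $\Lambda_t=\eta_t(\varphi)$. Then

$$\Lambda_s-\Lambda_{s-1}=\eta_s(\psi)/\eta_s(h_{s,t}),\qquad\psi=\bar Q_{s,t}\varphi-\Lambda_{s-1}h_{s,t}.$$

Here $\eta_{s-1}(Q_s\psi)=0$, and $\|\psi\|\le2\kappa\rho^{t-s}$ by (2). Write

$$\eta_s(\psi)=(\eta_s-\mu_s)(\psi)+\theta_s(\zeta_s-\tilde\eta_s)(\psi)+\tilde\eta_s(\psi).$$

The first term is a centred average of at least $B$ conditionally independent bounded variables. The last is another such average, divided by a number at least $\epsilon$. Hoeffding's inequality gives $\|\Lambda_s-\Lambda_{s-1}\|_p\le C\rho^{t-s}(\theta+\sqrt{p/B})$, and we sum over $s$.

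The average of $g_t$ differs from $\eta_{t-1}(k_tg_t)$ by one more centred average, and $\lambda_t=\pi_{t-1}(k_tg_t)$. Markov's inequality for the $p$th moment gives the second claim. ∎

**Proof of Lemma 4.** Let $R_s,\tilde R_s,R'_s$ be the ratios of the integrals of $f_s$ and $h_s$ under $\eta_s,\tilde\eta_s,\mu_s$, respectively. They lie in $[-2,2]$. Moreover $R_0=0$ and $R_t=\eta_t(f)-\pi_t(f)$.

Condition on $(B_s,\theta_s,\zeta_s)_s$. Given what precedes it, each of $\tilde R_s-R_{s-1}$ and $R_s-R'_s$ has the form in (8), with $Z,Z'$ centred averages of at least $N/2$ independent bounded variables. Each thus has second moment $O(1/N)$ and conditional mean $O(1/N)$. Their sum is $\Delta_s+O(1/N)$, where the $\Delta_s$ are martingale differences with $E\Delta_s^2\le C/N$.

As long as $\theta_s=0$, we get $\|R_s\|_2\le C(\sqrt{s/N}+s/N)$. With $|R_s|\le2$, this proves (i). In case (ii) it gives $\|R_s\|_2\le CM^{-1/2}$ for $s\le n$.

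For $s>n$,

$$R'_s-\tilde R_s=\theta\,\frac{\zeta_s(f_s)-\tilde R_s\zeta_s(h_s)}{\mu_s(h_s)}=\theta\big(\zeta_s(f_s)-R_{s-1}+\varepsilon_s\big),$$

where

$$|\varepsilon_s|\le C\big(|\mu_s(h_s)-1|+|\tilde R_s-R_{s-1}|+|\zeta_s(h_s)-1|\,|R_{s-1}|\big).$$

Since $\mu_s(h_s)$ is a conditional expectation of $\eta_s(h_s)$, Lemma 3 gives $\|\mu_s(h_s)-1\|_2\le C/M$. Put $\varrho=\max_{s\le t}\|R_s\|_2$. Then $\|R_{s-1}\|_4\le\sqrt{2\varrho}$, and (7) gives

$$\|\varepsilon_s\|_2\le CM^{-1/2}+CC_*M^{-1/4}\sqrt\varrho\le C(1+C_*^2)M^{-1/2}+\varrho/2.$$

For $r>n$ we have

$$R_r=(1-\theta)^{r-n}R_n+\sum_{s=n+1}^r(1-\theta)^{r-s}\big(\theta\zeta_s(f_s)+\theta\varepsilon_s+\Delta_s+O(1/N)\big).$$

The martingale part has second moment at most $C/(N\theta)=C/M$, and the $O(1/N)$ terms sum to $O(1/M)$. Using (7) again, $\varrho\le C(1+C_*^2)M^{-1/2}+\varrho/2$. ∎

**Two facts about rules of the form (6).** Let $\mathcal A$ index the auxiliary particles. In the main population, $E[N^{(i)}\mid\mathcal F_t]$ is proportional to $w^{(i)}$, so the biases there share one sign. All the biases sum to zero. Hence

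$$\sum_i\big|E[N^{(i)}\mid\mathcal F_t]-Nw^{(i)}\big|\le2\sum_{i\in\mathcal A}\big|E[N^{(i)}\mid\mathcal F_t]-Nw^{(i)}\big|.\tag{11}$$

Next, let $T_q$ be the mean of $\sum_iN^{(i)}q^{(i)}$ given $\mathcal F_t$ and the auxiliary system's draws at time $t$. The remaining draws are independent and contribute variance at most $N$. If (5) holds, the left side of (4) is therefore at most

$$b^2+N+\mathrm{Var}(T_q\mid\mathcal F_t).\tag{12}$$

**Proof of Theorem 2.** The case $b<b_0$ is trivial, since $\mathcal E_t\le4$ and multinomial selection satisfies (4) and (5). Let $b\ge b_0$.

We have $S_t=(r_0+1)M$ and $Nw^{(i)}\le1/\epsilon$. By (11), the total bias is at most $CM$. Also $|T_q-N\tilde\eta_t(q)|\le2S_t+2M$, where $\tilde\eta_t(q)$ is the weighted average of the $q^{(i)}$ over the main population. For small $\gamma$, both bounds are at most $b$. This gives (5) and, by (12), condition (4) with $C_0=3$.

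Since $\int k_t(x,dx')G_t(x,x')=1$, each examined copy is accepted with probability $\alpha$. All $r_0$ copies are rejected with probability $p_0$. The chosen extension therefore has law $(G_t-p_0)k_t+p_0k_t=G_tk_t$. By induction, the $M$ chosen paths are independent with law $h_{t,\infty}\pi_t$.

It follows that $\|\zeta_s(\varphi)-\pi_s(\varphi)\|_4\le C\|\varphi\|M^{-1/2}$ for bounded $\varphi$. Since $\pi_s(h_s)=1$ and $\pi_s(f_s)=0$, (7) holds with $n=0$. Apply Lemma 4 and note that $|\pi_t^N(f)-\eta_t(f)|\le2S_t/N\le C/b$. ∎

**Proof of Lemma 5.** Throughout, $n$ is large. Let $\tau_j$ be the first time the level is at least $j$, with $\tau_j=\infty$ if this never happens. Put $\tau=\min(\tau_{J+1},s')$.

Since $16^J\le\sqrt n$, we have $d_r/d_{r-1}\le2$. Each offspring number is thus at most $2/\epsilon+1$, and $W_r\le C$ for $r\le\tau$.

Put $\omega_r=\prod_{v=s+1}^r\lambda_v/\hat\lambda_v=1+O(1/n)$. Let $\chi_r$ give mass $1/(\omega_rd_r)$ to each offspring at time $r$, with $\chi_s=\delta_x$. Define

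$$\Delta_r(\varphi)=1\{r\le\tau\}\big(\chi_r(\varphi)-\chi_{r-1}(\bar Q_{r-1,r}\varphi)\big).$$

Given the past, this is a sum of at most $Kd_{r-1}$ independent centred terms bounded by $C\|\varphi\|/d_r$. Hence, for real $y$,

$$E[e^{y\Delta_r(\varphi)}\mid\text{past}]\le\exp(Cy^2\|\varphi\|^2/d_r),\qquad d_r\ge n.\tag{13}$$

*The mass follows a martingale.* The process $V_r=\chi_r(h_{r,s'})$, stopped at $\tau$, is a martingale with $V_s\in[1/\kappa,\kappa]$. For $r\le\tau$,

$$V_r-W_r/\omega_r=\bar Q_{s,r}(h_{r,s'}-1)(x)+\sum_{v=s+1}^r\Delta_v\big(\bar Q_{v,r}(h_{r,s'}-1)\big).$$

Put $u=n^{-1/4}$. By (3), (13) and a union bound, outside an event of probability $Cne^{-c\sqrt n}$ we have

$$|V_r-V_{r-1}|\le u,\qquad|V_r-W_r/\omega_r|\le u+\kappa^2\rho^{r-s},\qquad s<r\le\tau.\tag{14}$$

Suppose (14) holds. While $r-s\le n^{1/8}$, we have $V_r\in[1/(2\kappa),2\kappa]$, and so $W_r\in[2/K,K/2]$ by (2). Thus $\tau_1>s+n^{1/8}$, and $|V_r-W_r|\le2u$ for $\tau_1-1\le r\le\tau$.

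*High levels are rare.* Let $1\le j\le J$ and suppose $\tau_{j+1}<\infty$. By the definition of the levels, $|W_{\tau_{j+1}}-W_{\tau_j-1}|\ge2^{-j-1}/K$. On (14), and since $2^J\le n^{1/8}$,

$$|V_{\tau_{j+1}}-V_{\tau_j}|\ge2^{-j-1}/K-5u\ge2^{-j-2}/K.$$

After $\tau_j$ we have $d_{\tau_j+i}\ge n+16^ji$. Therefore

$$\sum_{\tau_j<r\le\tau}1/d_r\le16^{-j}\log(1+16^j)\le3j\,16^{-j}.$$

The exponential maximal inequality based on (13), started at $\tau_j$, now gives

$$P(\tau_{j+1}<\infty)\le2e^{-c4^j/j}+Cne^{-c\sqrt n}\le2e^{-c2^j}+Cne^{-c\sqrt n}.$$

Multiplying by $16^{j+1}$ and summing over $j<J$ shows that $EA\le C$. Taking $j=J$ bounds the probability of breaking.

*The output.* Optional stopping gives $E\chi_\tau(\bar Q_{\tau,s'}\varphi)=\bar Q_{s,s'}\varphi(x)$. If the run does not break, the conditional mean of $W\varphi(\xi)$ given its final offspring is $\omega_{s'}\chi_{s'}(\varphi)$. The event of breaking contributes at most $C\delta\|\varphi\|$ to either expectation. Take $\omega=\omega_{s'}$. ∎

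**Proof of Lemma 6.** By adjusting its constants, we may assume that $\delta$ dominates $e^{-n}$, $\rho^n$ and $(1-K^{-4})^{n-1}$. Since $n^{1/8}$ is of order $b^{1/80}$, any bound of the form $C(t+1)b^2\delta$ is at most $1/b$ for large $b_0$.

(i) The lines interact only through the pilot. Given $\xi_j$, the runs of stage $j$ are independent of the variables used to accept $\xi_j$. Two applications of Lemma 5 give, for one trial,

$$E[WW'\varphi(\xi'')\mid\xi_j]=\omega\omega'\,\bar Q_{s_j,s_{j+2}}\varphi(\xi_j)+O(\delta\|\varphi\|).$$

Compare the stage with rejection sampling from an infinite sequence of such trials. Trials after $\Gamma_j$ are never needed, and setting $U_{j,n}=0$ matters with probability at most $(1-K^{-4})^{n-1}$. So the released path has conditional law within $C\delta$ of

$$\bar Q_{s_j,s_{j+2}}(\xi_j,\cdot)/h_{s_j,s_{j+2}}(\xi_j),$$

which is the conditional law of $\pi_{s_{j+2}}$ given $x_{0:s_j}=\xi_j$.

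Let $\varepsilon_j$ be the total variation distance between the law of $\xi_j$ and the corresponding marginal of $\pi_{s_{j+2}}$. Then $\varepsilon_0=0$, and the released path has law within $\varepsilon_j+C\delta$ of $\pi_{s_{j+2}}$. Its restriction to $[0,s_{j+1}]$ is $\xi_{j+1}$. By (3), $\varepsilon_{j+1}\le\varepsilon_j+C\delta+\kappa^2\rho^n$. The error up to time $t$ is thus at most $Ct\delta$.

(ii) A run holds at most $CnA\le Cn^{3/2}$ particles, so a line holds at most $Cn^4$. With $N\ge b^2$, this gives the deterministic bounds

$$S_r\le Cb^{7/5}\le N/2,\qquad S_r/N\le Cb^{-3/5}.\tag{15}$$

For one line and one interval $[s_j,s_{j+1}]$, let $H$ be the sum of the rates of its runs. The $\Gamma_j$ are independent with bounded means, so Lemma 5 gives $E[H\mid\text{pilot}]\le C$. Also $H\le2n^3$ and $m\ge2n^7$. By Hoeffding's inequality, the sum of $H$ over the $m$ lines of one phase is at most $Cm$, except with probability $e^{-n}$.

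Consequently, outside an event of probability $C(t+1)b^2\delta$, the following hold in the ideal system up to time $t$:

- no $\hat\lambda_r$ is modified, and no run breaks;
- for every phase and every interval starting by time $t$, the sum of $H$ is at most $Cm$;
- the average of $g_r$ over all $N$ particles is within $C/n$ of $\lambda_r$.

The last statement follows from (15) and Lemma 3, applied to the main population with $p=n$.

On this event, a particle in a continuing run satisfies $|z_i-Nw^{(i)}|\le C(A/d_{r-1}+1/n)$. The run has at most $Kd_{r-1}\le2KnA$ particles, so it contributes at most $CA$ to $\beta_r$. Over all $n$ phases these contributions total at most $CM$.

A run that ends or is launched at time $r$ contributes at most $CnA$. Only one phase has such runs, so they also contribute at most $Cnm=CM$. The pilot contributes at most $Cn^5$.

Thus $\beta_r\le C_2(M+n^5)$, where $C_2\ge1$ does not depend on $\gamma$. Take $\gamma=1/(2C_2)$ and then $b_0$ large. Then $\beta_r\le b$, the safeguard is not triggered, and the two systems agree. ∎

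**Proof of Theorem 3.** Again assume $b\ge b_0$. After the safeguard is triggered, (4) and (5) hold for multinomial selection.

Before it is triggered, a particle in $\mathcal C$ has mean offspring number $z_i$. The other auxiliary particles have, in total, at most $n^5+n\ell_t+M$ offspring on average. Hence (11) bounds the total bias by $\beta_t\le b$, which is (5).

Given $\mathcal F_t$, the draws of the $M$ lines and the $n^5$ draws of the pilot are independent. Changing the draws of one line changes its offspring by at most $Cn^4$ particles, and changes at most one released path. It therefore changes $T_q$ by at most $Cn^4+2N\theta_t/m\le Cn^4$. The Efron–Stein inequality gives

$$\mathrm{Var}(T_q\mid\mathcal F_t)\le C(Mn^8+n^5)\le Cb^{9/5}\le N.$$

By (12), condition (4) holds with $C_0=3$.

Now let $t\le\exp(b^{1/100})$. We verify (7) for the ideal system, conditionally on the pilot. By Lemma 6(i), $\zeta_r(h_r)$ is an average of $m$ independent bounded variables with means $1+O(1/b)$. Since $M\le m^2$, the first condition follows.

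For the second, group the sum by lines. Each line releases one path every $n$ steps and $n\theta\le1$, so its contribution is bounded in absolute value by

$$\frac{2\kappa\theta}m\sum_{i\ge0}(1-\theta)^{in}\le\frac{4\kappa}M.$$

These $M$ contributions are independent. Their total mean is $O(1/b)$, by Lemma 6(i) and $\pi_s(f_s)=0$. The second condition follows.

Lemma 4 now gives $E(\eta_t(f)-\pi_t(f))^2\le C/b$ in the ideal system. By (15), including the auxiliary particles changes the estimate by at most $Cb^{-3/5}$. By Lemma 6(ii), passing to Rule B adds at most $4/b$ to the mean square error. Hence $\mathcal E_t\le C/b$. ∎

## References

Ahmadi M., Azizi S., Kamal M. & Pedram M. (2026) Keep the lineages alive: diversity-preserving SMC for diffusion LLM decoding. arXiv:2610.25932.

Chan H.P. & Lai T.L. (2013) A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist.*, **41**, 2877–2904.

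Crisan D., Del Moral P. & Lyons T. (1999) Discrete filtering using branching and interacting particle systems. *Markov Proc. Rel. Fields*, **5**, 293–318.

Crisan D. & Doucet A. (2000) Convergence of sequential Monte Carlo methods. Technical report, University of Cambridge.

Dau H.-D. & Chopin N. (2023) On backward smoothing algorithms. *Ann. Statist.*, **51**, 2145–2169.

Del Moral P. (2004) *Feynman–Kac Formulae*. New York: Springer.

Del Moral P. & Guionnet A. (2001) On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 155–194.

Deligiannidis G., Doucet A. & Rubenthaler S. (2020) Ensemble rejection sampling. arXiv:2001.09188.

Douc R., Garivier A., Moulines E. & Olsson J. (2011) Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.*, **21**, 2109–2145.

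Golowich N., Chen F., Rohatgi D., Singhal R., Domingo-Enrich C., Foster D.J. & Krishnamurthy A. (2026) Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Jacob P.E., Murray L.M. & Rubenthaler S. (2015) Path storage in the particle filter. *Statist. Comput.*, **25**, 487–496.

Kantas N., Doucet A., Singh S.S., Maciejowski J. & Chopin N. (2015) On particle methods for parameter estimation in state-space models. *Statist. Sci.*, **30**, 328–351.

Koskela J., Jenkins P.A., Johansen A.M. & Spanò D. (2020) Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Ann. Statist.*, **48**, 560–583.

Olsson J., Cappé O., Douc R. & Moulines E. (2008) Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli*, **14**, 155–179.

Tang W. & Tsai L.-C. (2018) Optimal surviving strategy for drifted Brownian motions with absorption. *Ann. Probab.*, **46**, 1597–1650.

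Vergé C., Dubarry C., Del Moral P. & Moulines E. (2015) On parallel implementation of sequential Monte Carlo methods: the island particle model. *Statist. Comput.*, **25**, 243–260.
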